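# Mutual information decays with exponent 2/3 along a chain of linear neurons with lognormal weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heavy-tailed firing rates and synaptic weights have been proposed to improve communication between neurons. We test this proposal in a feedforward chain of $L$ linear neurons whose leaks fluctuate as white noise. The weights of this chain are lognormal. If the input is a geometric Brownian motion of the same noise intensity, then so is the activity of every neuron. For this input, one neuron transmits information at exactly the rate of its Gaussian counterpart. For long chains we prove that the rate lies between constant multiples of $L^{-2/3}$ and $L^{-2/3}\ln^6L$, whereas the Gaussian chain retains a rate of order $L^{-1/2}$. The upper bound survives any weight-independent modulation of the log-input whose speed is bounded by a constant smaller than the mean leak. The bounds are uniform for weak noise and locate the depth at which Gaussian behavior ends. In this model, heavy tails are a disadvantage for transmission over many stages.

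**Keywords:** mutual information, lognormal distribution, feedforward networks, Kardar–Parisi–Zhang scaling.

## I. INTRODUCTION

Firing rates and synaptic strengths in the cerebral cortex spread over orders of magnitude, and both are well fitted by lognormal distributions [1,2]. A basic question is whether this variability helps signals travel through the brain.

Chwiłka and Karbowski [3] approached the question through mutual information (MI). They considered a linear neuron that sums lognormal rates with lognormal weights, and they approximated its output by a lognormal variable. They found more information than for Gaussian variables, and suggested that heavy tails benefit communication between cortical regions. Such communication involves many successive neurons, however, and an approximation made at each step gives no control over a long pathway. Information rates are explicit for Gaussian networks [4] and for a few single non-Gaussian stages, such as the exponential queue [5]. We know of no earlier determination of their decay exponent in a long chain with multiplicative noise.

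There is a chain in which lognormal inputs and weights give exactly lognormal outputs. It is known in probability as the O'Connell–Yor polymer [6], a member of the Kardar–Parisi–Zhang (KPZ) class. Its transmission delays fluctuate on the scale $L^{2/3}$ [7,8]. This controls correlations, but correlations bound MI only from below. An upper bound must account for every nonlinear feature of the output. The closest results compare KPZ profiles grown from general initial data with Brownian motion on a bounded window [9–11]. They do not bound information per unit length.

Here we determine the information rate of this chain, for its lognormal input, up to a logarithmic factor. Let $\theta$ be the ratio of mean leak to noise intensity, assumed bounded away from zero, and put $\tau=L/\theta^2$. The rate has the Gaussian order $\tau^{-1/2}$ for $\tau\le1$, and it equals $\tau^{-2/3+o(1)}$ for large $\tau$. No modulation of the input in the class (3) below improves the exponent. The reason is that the activity of a deep neuron is nearly determined by the activity of an earlier one at a sparse set of instants.

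## II. PRELIMINARIES

### A. Chain with lognormal weights

Let $B_1,\dots,B_L$ be independent two-sided standard Brownian motions. Given an input rate $f_0(t)>0$, define

$$f_j(t)=\int_{-\infty}^t w_j(s,t)f_{j-1}(s)\,ds,\qquad w_j(s,t)=e^{B_j(t)-B_j(s)-\theta(t-s)}.\tag{1}$$

This is the linear neuron of Ref. [3], with the sum over synapses replaced by an integral over arrival times. Equivalently, $\dot f_j=f_{j-1}-(\theta-\dot B_j)f_j$ in the Stratonovich sense. If the leak has mean $g$ and noise intensity $\sigma^2$, then $\theta=g/\sigma^2$ and our time unit is $1/\sigma^2$. The log-rates $x_j=\ln f_j$ obey

$$dx_j=(V_j-\theta)\,dt+dB_j,\qquad V_j=e^{x_{j-1}-x_j}.\tag{2}$$

Throughout, we fix $0\le\kappa<\theta_0$ and assume $\theta\ge\theta_0$. Positive constants $c,C$ depend only on $\kappa$ and $\theta_0$ and may change from line to line. An input is *admissible* if

$$x_0=B_0+\xi,\qquad \xi(0)=0,\qquad |\xi(t)-\xi(s)|\le\kappa|t-s|,\tag{3}$$

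where $B_0$ is a two-sided standard Brownian motion and $(B_0,\xi)$ is independent of $B_1,\dots,B_L$. The modulation $\xi$ may have any law and may depend on $B_0$. The *lognormal input* is the case $\xi=0$. We set

$$\tau=L/\theta^2,\qquad \ell=\max(\tau^{1/2},\tau^{2/3}).\tag{4}$$

We write $X|_s^t=X(t)-X(s)$. Statements that processes are Brownian or independent always concern their increments. Brownian motions have unit variance per unit time unless stated otherwise.

### B. Definition of the information rate

The observer sees $Y_T=(x_L|_0^t)_{0\le t\le T}$ and, as in Ref. [3], does not know the weights. The information rate in nats is

$$R=\limsup_{T\to\infty}\frac1T\,\mathrm{MI}(x_0;Y_T).\tag{5}$$

We use two standard facts about a process $dY=b_t\,dt+dB$ on $[0,T]$, where $Y(0)=0$, the drift $b$ is adapted, and $\mathbb E\int|b_t|^2dt<\infty$.

**(F1)** If $b_t$ is a function of the past of $Y$ and of a message $M$ independent of $B$, then [12]
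$$\mathrm{MI}(M;Y)=\tfrac12\int_0^T\mathbb E\big|b_t-\mathbb E[b_t\mid Y(s),\,s\le t]\big|^2dt .$$

**(F2)** In any dimension, the law of $Y$ has relative entropy at most $\frac12\mathbb E\int_0^T|b_t|^2dt$ with respect to Wiener measure. This is Föllmer's inequality; see Ref. [13].

### C. Exact lognormality of the activities

Let $X,N$ be independent Brownian motions with respective drifts $b>a$. Define $X'=\mathcal T(X,N)$ and $N'$ by

$$e^{X'(t)}=\int_{-\infty}^te^{X(s)+N(t)-N(s)}ds,\qquad N'=X+N-X'.\tag{6}$$

One layer of the chain is this map with $N=N_j:=B_j-\theta t$.

**Burke property** (Ref. [6]; Lemma 3.2 and Theorem 3.3 of Ref. [7]). *The processes $X',N'$ are independent Brownian motions with drifts $b,a$. The variable $e^{X(t)-X'(t)}$ has the Gamma$(b-a)$ law and is independent of their increments before $t$.*

*If the chain receives an independent Brownian log-input with drift $a>-\theta$, then every $x_j$ is Brownian with drift $a$. The variables $V_1(t),\dots,V_L(t)$ are independent Gamma$(\theta+a)$ variables, and they are independent of the increments of $x_L$ before $t$.*

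For the lognormal input, each process $f_j(t)/f_j(0)$ is therefore exactly lognormal. Different layers are not jointly lognormal, so the determinant formula of Ref. [3] does not give $R$.

### D. Kernels and delays

A group of $n$ consecutive layers acts by $f_{\rm out}(t)=\int K(s,t)f_{\rm in}(s)\,ds$, with $K(s,t)>0$ exactly when $s<t$. The kernel satisfies

$$K(s,t)K(s',t')\ge K(s,t')K(s',t)\qquad(s\le s',\ t\le t').\tag{7}$$

This is immediate for one layer, and the Cauchy–Binet formula preserves it under composition. Define the *source distribution*

$$\mu_t(ds)=K(s,t)f_{\rm in}(s)\,ds/f_{\rm out}(t),$$

and call $\Delta=t-s$ the *delay*. Integrating (7) shows that $\mu_t$ increases stochastically with $t$. It also gives, for $s<r<r'$,

$$\mu_r([s,\infty))\,\frac{K(s,r')}{K(s,r)}\le\frac{f_{\rm out}(r')}{f_{\rm out}(r)}\le\frac1{\mu_{r'}((-\infty,s])}\,\frac{K(s,r')}{K(s,r)}.\tag{8}$$

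If the ratio of two inputs is nondecreasing, their source distributions are stochastically ordered. The ratio of the outputs is then also nondecreasing, because it is the $\mu_t$-average of the input ratio. Let $x_j^{(\pm)}$ be the responses to $B_0\pm\kappa t$. For an admissible input we obtain, using (2),

$$x_j^{(-)}\big|_s^t\le x_j\big|_s^t\le x_j^{(+)}\big|_s^t\quad(s<t),\qquad V_j^{(-)}\le V_j\le V_j^{(+)}.\tag{9}$$

The source distributions of every group of layers are ordered in the same way. The integrals in (1) converge because $f_0\le f_0^{(-)}+f_0^{(+)}$. By (9) and the Burke property, $\mathbb EV_j^2\le C\theta^2$ and $\mathbb E|x_j(0)|<\infty$.

The characteristic delay of $n$ layers at drift $a$ is

$$D_n(a)=n\,(\ln\Gamma)''(\theta+a).$$

Since $-D_n'(a)=2n\sum_{k\ge0}(\theta+a+k)^{-3}$, we have

$$c\tau\le-D_n'(a)\le C\tau\qquad\text{if }L/4\le n\le L,\quad |a|\le\tfrac12(1+\kappa/\theta_0)\,\theta.\tag{10}$$

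**Lemma 1.** *Feed $n$ layers with an independent Brownian log-input of drift $a$. Suppose that $h,v>0$, $\theta+a-2h>0$, and $|D_n(a\pm2h)-D_n(a)|\le v/2$. Then*

$$\mathbb E\,\mu_t\big(|\Delta-D_n(a)|>v\big)\le2e^{-hv/4}+2e^{-h^2v/8}.\tag{11}$$

Estimates of this type are known [7,14,15]. Appendix A gives a proof, because we need uniformity in $\theta$.

## III. EXACT RATES IN TWO SOLVABLE CASES

### 1. Case $L=1$ with the lognormal input

The drift of $Y(t)=x_1|_0^t$ is $V_1(t)-\theta$, where $V_1(t)=V_1(0)e^{x_0(t)-Y(t)}$. The variable $V_1(t)$ has mean and variance $\theta$ and is independent of the past of $Y$. Hence (F1) gives $\mathrm{MI}(x_0,V_1(0);Y_T)=\theta T/2$.

To remove $V_1(0)$, let $S=\lfloor\epsilon^{-1}\ln V_1(0)\rfloor$. Together with $x_0$ and $Y(t)$, it determines $V_1(t)$ within a factor $e^\epsilon$. Applying (F1) conditionally on $(x_0,S)$ gives

$$\mathrm{MI}(V_1(0);Y_T\mid x_0)\le H(S)+\tfrac12T\theta(\theta+1)(e^\epsilon-1)^2,$$

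where $H(S)<\infty$ is the Shannon entropy. Letting $T\to\infty$ and then $\epsilon\to0$, we find

$$R=\theta/2.\tag{12}$$

This is a Brownian analogue of the queueing calculation in Ref. [5].

### 2. Gaussian chain of arbitrary length

Linearizing (2) about $V_j=\theta$ and removing additive constants gives

$$dx_j=\theta(x_{j-1}-x_j)\,dt+dB_j,\qquad x_0=B_0 .$$

This is also the equation of a chain with fixed weights and additive noise. In frequency space, $\dot x_j=\chi\dot x_{j-1}+(1-\chi)\dot B_j$ with $\chi=\theta/(\theta+i\omega)$. Since $|\chi|^2+|1-\chi|^2=1$, every $x_j$ is again a standard Brownian motion.

Given $x_0$, the white noise $\dot x_L$ on $[0,T]$ has covariance $I-A_T$, where $A_T$ is the truncated convolution operator with symbol $|\chi|^{2L}$. The Gaussian determinant formula gives

$$\mathrm{MI}(x_0;Y_T)=-\tfrac12\ln\det(I-A_T)=\sum_{k\ge1}\frac{\operatorname{tr}A_T^k}{2k}.$$

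The convolution kernel is nonnegative, so $T^{-1}\operatorname{tr}A_T^k$ increases to $(2\pi)^{-1}\int|\chi|^{2kL}d\omega$. The Gaussian rate is therefore

$$R_G=\frac{\theta}{4\sqrt\pi}\sum_{k\ge1}\frac{\Gamma(kL-\frac12)}{k\,\Gamma(kL)}\ \sim\ \frac{\zeta(3/2)}{4\sqrt\pi}\,\tau^{-1/2}\qquad(L\to\infty).\tag{13}$$

It is of order $\tau^{-1/2}$ for all $L$. For $L=1$ it equals $\theta/2$, the same value as (12).

## IV. INFORMATION TRANSFER THROUGH LONG CHAINS

### A. Lower bound for the lognormal input

Put $D=D_L(0)$, and let $\Delta$ be the delay through the whole chain under the averaged law $\mathbb E\mu_t$. Apply Lemma 1 with

$$a=0,\qquad h=\tfrac14\min(1,\theta_0)\,\ell/\tau,\qquad v=A\ell .$$

We have $2h\le\theta/2$, because $\ell/\tau=\theta/\sqrt L$ for $\tau\le1$ and $\ell/\tau\le1$ otherwise. Also $\ell^2\ge\tau$ and $\ell^3\ge\tau^2$. By (10) and (11), a large constant $A$ gives $\mathbb P(|\Delta-D|>A\ell)\le1/4$.

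Set $T_1=3A\ell$ and consider the increments

$$P_k=x_0\big|_{kT_1-D}^{(k+1)T_1-D},\qquad Q_k=x_L\big|_{kT_1}^{(k+1)T_1}.$$

Both are centered Gaussians with variance $T_1$. The derivative of $x_L(t)$ with respect to $x_0$ in a bounded direction $\phi$ is $\int\phi\,d\mu_t$. Gaussian integration by parts with $\phi'=\mathbf 1_{[-D,T_1-D]}$ gives

$$\mathbb E P_0Q_0=\mathbb E[\phi(T_1-\Delta)-\phi(-\Delta)]=\mathbb E\,(T_1-|\Delta-D|)_+\ge T_1/2 .$$

Thus $P_k$ and $Q_k$ have correlation $\rho\ge1/2$. Since $P_k$ is Gaussian and $P_k-\rho Q_k$ has variance $(1-\rho^2)T_1$, the maximum entropy inequality gives $\mathrm{MI}(P_k;Q_k)\ge-\frac12\ln(1-\rho^2)$. The $P_k$ are independent, so these lower bounds add:

$$R\ge\frac{\ln(4/3)}{2T_1}\ge\frac c\ell.\tag{14}$$

### B. Upper bound from an approximate description

To bound $R$ from above, it suffices to describe one intermediate neuron approximately, because the noise of the later neurons hides the error. The proof uses coupling by change of measure, as for Harnack inequalities [16], with the correction spread over the layers.

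**Lemma 2.** *Let the input be admissible. Let $0\le j_0<L$, $n=L-j_0$, $\epsilon>0$, and $\mathbf B=(B_1,\dots,B_{j_0})$. Suppose that for every $T$ there is a discrete function $S_T$ of $(x_0,\mathbf B)$ such that $(S_T,\mathbf B)$ determines a piecewise continuous $\tilde x$ with $|\tilde x-x_{j_0}|\le\epsilon$ on $[0,T]$. Then*

$$R\le\limsup_{T\to\infty}\frac{H(S_T)}T+C\theta^2n\,(e^{2\epsilon/n}-1)^2.\tag{15}$$

*Proof.* Round each $x_j(0)$ with $j>j_0$ to a nearest multiple $\tilde x_j(0)$ of $\epsilon/n$. The vector $S'$ of rounded values has finite entropy, independent of $T$.

Put $z_{j_0}=\tilde x-x_{j_0}$, and put $z_j(0)=\tilde x_j(0)-x_j(0)$ for $j>j_0$. Keep $z_L$ constant. For $j_0<j<L$, solve

$$\dot z_j=V_j\big(e^{z_{j-1}-z_j}-e^{z_j/(L-j)}\big).$$

By induction, $|z_j|\le\epsilon(L-j)/n$. Indeed, if $z_j$ exceeded this bound, then $z_{j-1}-z_j<\epsilon/n<z_j/(L-j)$, so $\dot z_j<0$. The lower bound is symmetric.

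The functions $\tilde x_j=x_j+z_j$ solve (2) with input $\tilde x$ and noises $d\tilde B_j=dB_j+v_j\,dt$, where

$$v_j=V_j\big(1-e^{z_j/(L-j)}\big)\quad(j<L),\qquad v_L=V_L\big(1-e^{z_{L-1}-z_L}\big).$$

In every case $|v_j|\le V_j(e^{2\epsilon/n}-1)$. The equations are linear in $e^{\tilde x_j}$ and have a unique pathwise solution. Moreover, $\tilde x_L$ and $x_L$ have the same increments. Hence $Y_T$ is a function of $(\mathbf B,S_T,S',\tilde B)$, where $\tilde B=(\tilde B_j)_{j>j_0}$ on $[0,T]$.

Let $\mathcal F$ be generated by $x_0$, $\mathbf B$, and all noises before time $0$. Since $\mathbf B$ is independent of $x_0$, the chain rule gives

$$\mathrm{MI}(x_0;Y_T)\le H(S_T)+H(S')+\mathrm{MI}(\mathcal F;\tilde B).$$

The last term is at most the mean relative entropy of the law of $\tilde B$ given $\mathcal F$ with respect to Wiener measure. By (F2) this is at most $\frac12\sum_j\int_0^T\mathbb Ev_j^2\,dt$, and (15) follows. ∎

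*Direct description.* Any $x_j$ can be described to a precision $\epsilon\le C$ as follows. On an interval of length $\epsilon^2$, let $\nu$ be the least number of equal parts on each of which $x_j$ oscillates by at most $\epsilon/2$. By (9), $\mathbb P(\nu>k)\le Cke^{-ck}$. Record the $\nu$ increments of $\lfloor2x_j/\epsilon\rfloor$ over these parts, each in $\{0,\pm1\}$, followed by a stop symbol.

Together with the initial value, these words determine $x_j$ within $\epsilon$. A random word over a fixed finite alphabet has entropy at most $C(1+\text{mean length})$, so the entropy rate is at most $C\epsilon^{-2}$. Taking $j_0=0$ and $\epsilon=\tau^{1/4}$ in (15), we get, for any constant $\tau_0$ depending only on $\kappa$ and $\theta_0$,

$$R\le C\epsilon^{-2}+C\epsilon^2/\tau\le C\tau^{-1/2}\qquad(\tau\le\tau_0).\tag{16}$$

### C. A sparse description for deep chains

Now let $\tau\ge\tau_0$ with $\tau_0$ large, so that $L\ge\tau\theta_0^2$ is also large. Put

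$$m=\lfloor L/3\rfloor,\quad D=D_m,\quad\lambda=\ln\tau,\quad u=\lceil\lambda\tau^{2/3}\rceil,\quad\delta=u/\tau,\quad T_0=\lceil\tau^2\rceil .$$

Note that $\delta^2u$ is of order $\lambda^3$. Let $K_1$ be the kernel of layers $1,\dots,m$, and let $K_2$ be that of layers $m+1,\dots,2m$. We shall describe $x_{2m}$ on $[0,T_0]$ using few values of $x_m$.

The times needed at level $m$ lie in $J=[-D(0)-2T_0,-D(0)+2T_0]$. We use two ranges of delays,

$$\Lambda'=[D(\kappa)-2u,\,D(-\kappa)+2u],\qquad\Lambda=[D(\kappa)-5u,\,D(-\kappa)+5u].$$

By (10), they have length at most $C\tau$ and lie above $c\tau$.

Call an event *typical* if it fails with probability at most $\tau^Ce^{-\lambda^{3/2}}$. An intersection of $\tau^C$ such events is typical.

**Step 1: localization.** Feed $m$ layers with an independent Brownian log-input of drift $|a|\le\kappa+C\delta$. Typically, for all $t$ in a prescribed interval of length $4T_0$,

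$$\mu_t(|\Delta-D(a)|>2u)\le e^{-\lambda^2}.\tag{17}$$

To see this, take $v=u$ and $h=c\delta$ in Lemma 1. The right side of (11) is then at most $4e^{-c\lambda^3}$. Apply Markov's inequality at integer $t$, and use the monotonicity of $\mu_t$ between integers.

By the ordering in Sec. II D, it follows that for an admissible input, each of the two groups of layers typically gives mass at most $2e^{-\lambda^2}$ to delays outside $\Lambda'$. This holds at all output times in $J$ for the first group, and in $[0,T_0]$ for the second.

**Step 2: Brownian bounds on the kernels.** We need a coupling that comes from the jointly invariant measures of Ref. [17]. Appendix B derives it.

**Lemma 3.** *Let $-\theta<a^-<a^+$. Brownian log-inputs with these drifts can be coupled, independently of the weights, so that their outputs $X^-,X^+$ after $m$ layers have the following properties for every $t$.*

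*(i) The increments of $X^-$ after $t$ are independent of the increments of $(X^-,X^+)$ before $t$.*

*(ii) The increments of $X^+$ before $t$ are independent of the increments of $(X^-,X^+)$ after $t$.*

For each integer $k$ with $ku\in\Lambda$, define $a_k^\pm$ by $D(a_k^\pm)=(k\mp4)u$. By (10), $|a_k^\pm|\le\kappa+C\delta$ and $0<a_k^+-a_k^-\le C\delta$. Let $X_k^\pm$ be the corresponding outputs of $K_1$ from Lemma 3. Typically,

$$X_k^-\big|_r^{r'}-\ln2\le\ln\frac{K_1(s,r')}{K_1(s,r)}\le X_k^+\big|_r^{r'}+\ln2\tag{18}$$

whenever $r<r'$ lie in $J$ and both $r-s$ and $r'-s$ are within $2u$ of $ku$. Indeed, (17) gives $\mu_r([s,\infty))\ge\frac12$ for drift $a_k^+$, and $\mu_{r'}((-\infty,s])\ge\frac12$ for drift $a_k^-$. Now apply (8).

The reversed kernel $(s,t)\mapsto K_2(-t,-s)$ has the law of $K_1$. Construct $\tilde X_l^\pm$ for it in the same way, using fresh inputs, and put $W_l^\pm(r)=\tilde X_l^\mp(-r)$. Typically,

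$$W_l^-\big|_r^{r'}-\ln2\le\ln\frac{K_2(r',t)}{K_2(r,t)}\le W_l^+\big|_r^{r'}+\ln2\tag{19}$$

whenever $r<r'$ lie in $J$ and both $t-r$ and $t-r'$ are within $2u$ of $lu$. Property (ii) of $\tilde X_l^\pm$ becomes property (i) of $W_l^\pm$.

**Step 3: gates.** The pairs $X_k^\pm$ and $W_l^\pm$ are independent. Hence

$$U^\pm=X_k^\pm+W_l^\pm$$

are Brownian motions of variance $2$ that satisfy (i). Their drifts obey $0<d^+-d^-\le C\delta$. Call an integer $i$ a *$(k,l)$-gate* if, for all integers $0\le r\le u$,

$$U^+(i-r)\le U^+(i)+\ln8,\qquad U^-(i+r)\le U^-(i)+\ln8.\tag{20}$$

**Lemma 4.** *A prescribed set of $u$ consecutive integers typically contains at most $C\lambda^6$ $(k,l)$-gates.*

The proof is in Appendix C. By a union bound, the conclusion typically holds for all $k,l$ and all such sets in $J$.

Comparison with two random walks of different drifts is an idea from the study of last-passage geodesics [18,19]. The sparseness of their midpoints also appears in Ref. [20]. Here we need a tail bound for the number of gates, because the input and the weights together decide which $k,l$ occur.

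**Step 4: dominant instants are gates.** Work on the intersection of the typical events above. Add the typical event that all the Brownian motions $x_m^{(\pm)}$ and $W_l^\pm$ oscillate by at most $\lambda$ on unit intervals in $J$.

For $t\in[0,T_0]$, write

$$f_{2m}(t)=\int e^{F_t(r)}dr,\qquad F_t(r)=x_m(r)+\ln K_2(r,t).$$

Let $i(t)$ be the largest maximizer of $F_t$ among the integers in $t-\Lambda$. By (9) and (19), $F_t$ oscillates by at most $C\lambda$ on unit intervals in $t-\Lambda$. By Step 1, this range carries at least half of the integral. Its length is at most $C\tau$, so

$$|x_{2m}(t)-F_t(i(t))|\le C\lambda.\tag{21}$$

A unit interval in $t-\Lambda$ with endpoint $i(t)$ carries a fraction at least $e^{-C\lambda}>2e^{-\lambda^2}$ of the integral. It must therefore meet $t-\Lambda'$. In particular, all integers within $u$ of $i(t)$ lie in $t-\Lambda$.

Write $i=i(t)$. Let $s=s(t)$ be the median of the source distribution of $K_1$ at time $i$, for the actual input. Step 1 gives $i-s\in\Lambda'$. The two sides of (8) give

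$$x_m(i')-x_m(i)\ge\ln\frac{K_1(s,i')}{K_1(s,i)}-\ln2\qquad(|i'-i|\le u).\tag{22}$$

Set
$$k=\lfloor i/u\rfloor-\lfloor s/u\rfloor,\qquad l=\lfloor t/u\rfloor-\lfloor i/u\rfloor .$$
Then $ku,lu\in\Lambda$, and (18) and (19) apply throughout $[i-u,i+u]$. Combining them with (22) and $F_t(i')\le F_t(i)$ yields (20). Thus $i(t)$ is a $(k,l)$-gate.

The function $i(t)$ is nondecreasing. Suppose instead that $t<t'$ and $i=i(t)>i'=i(t')$. Both integers then belong to both ranges, and (7) gives

$$F_{t'}(i)-F_{t'}(i')\ge F_t(i)-F_t(i')\ge0 .$$

This contradicts the choice of $i'$. The median $s(t)$ is therefore nondecreasing too.

It follows that the triple $(\lfloor s/u\rfloor,\lfloor i/u\rfloor,\lfloor t/u\rfloor)$ takes at most $CT_0/u$ values. Each value fixes $k$, $l$, and a set of $u$ consecutive integers containing $i$. By Lemma 4,

$$\#\{i(t):0\le t\le T_0\}\le C\lambda^6T_0/u.\tag{23}$$

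**Step 5: the description.** List the values $i$ counted in (23), together with the integers $c_i=\lfloor x_m(i)-x_m(i(0))\rfloor$. Typically $|c_i|\le\tau^3$, so each entry needs at most $C\lambda$ binary digits. From the list and $K_2$ one computes

$$\hat x(t)=\max\{c_i+\ln K_2(i,t):\ i\text{ listed},\ t-i\in\Lambda\}.$$

By (21),

$$\big|\hat x|_0^t-x_{2m}|_0^t\big|\le C\lambda\qquad(0\le t\le T_0).\tag{24}$$

The list depends only on $x_0,B_1,\dots,B_{2m}$, and not on the auxiliary inputs.

Now cut time into blocks of length $T_0$. Admissibility is preserved by time shifts, so the same estimates hold in every block. Call a block good if (23), (24) and the bound on $|c_i|$ hold in it. Record $\lfloor2x_{2m}(0)\rfloor$ once. For each block, record:

- whether it is good;
- the increment of $\lfloor2x_{2m}\rfloor$ across it;
- the list if it is good, and otherwise the direct description with precision $1$.

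By (9), the increment needs at most $C\lambda$ digits on average. By the Cauchy–Schwarz inequality, the direct description contributes a mean length at most $CT_0\,\mathbb P(\text{not good})^{1/2}\le C$. The entropy rate of the record is therefore at most $C\lambda^7/u$.

Together with $B_1,\dots,B_{2m}$, the record always determines $x_{2m}$ within $C\lambda$. Lemma 2 with $j_0=2m$ and $\epsilon=C\lambda$ gives

$$R\le C\lambda^7/u+C\lambda^2/\tau\le C\tau^{-2/3}\ln^6\tau\qquad(\tau\ge\tau_0).\tag{25}$$

### D. Comparison between lognormal and Gaussian chains

Equations (14), (16) and (25) prove our main result.

**Theorem.** *Fix $0\le\kappa<\theta_0$. There are constants $c,C>0$ such that the following holds for the chain (1), for all $L\ge1$ and $\theta\ge\theta_0$, with $\tau=L/\theta^2$. Every admissible input satisfies*

$$R\le C\,\min(\tau^{-1/2},\tau^{-2/3})\,\ln^6(2+\tau),\tag{26}$$

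*and the lognormal input satisfies*

$$R\ge c\,\min(\tau^{-1/2},\tau^{-2/3}).\tag{27}$$

The lognormal input is thus optimal among admissible inputs, up to the logarithmic factor. For this input and fixed $\theta$, we have $\ln R/\ln L\to-2/3$.

Comparison with (13) gives three regimes for the lognormal input. At $L=1$ the two chains have equal rates. For $L\le\theta^2$ their rates agree within constant factors. For $L\ge\theta^2$,

$$c\,\tau^{-1/6}\le R/R_G\le C\,\tau^{-1/6}\ln^6(2+\tau),$$

so the ratio tends to zero with depth, however weak the noise is.

The bounds also pass to the weak-noise limit $\theta\to\infty$, $L/\theta^2\to\tau\in(0,\infty)$. This is the scaling in which the polymer converges to the KPZ equation [17], with $t$ as space and $\tau$ as time. For the lognormal input, consider any finite-dimensional limit of the increments of $(x_0(\cdot-D_L(0)),x_L)$.

Before the limit, the output has independent increments. Hence $\mathrm{MI}(x_0;Y_T)$ is superadditive in $T$, and so it is at most $TR$. Lower semicontinuity of MI then gives (26) for the limit. The correlation bound of Sec. IV A passes to the limit because the marginals are Gaussian, and it gives (27).

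### E. Implications for transmission over many stages

In physical units, the Gaussian chain carries information at a rate of order $gL^{-1/2}$. This does not depend on $\sigma$, because signal and noise grow together. Beyond the depth $(g/\sigma^2)^2$, the lognormal chain carries a rate of order $g^{4/3}\sigma^{-2/3}L^{-2/3}$, up to the logarithmic factor. Broader distributions of rates and weights therefore reduce the transmitted information.

The proof identifies the cause. With multiplicative noise, a few paths dominate the sum (1), and paths leading to different output times merge. Only about one instant in every interval of length $\tau^{2/3}$ needs to be recorded at the intermediate neuron.

This does not contradict an advantage of heavy tails for one neuron with many synapses, which is the setting of Ref. [3]. It shows that such an advantage cannot be assumed for long pathways. Our chain has one neuron per layer and no saturation, and its log-rates wander without bound. Wider or saturating networks are outside the theorem.

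## V. CONCLUSIONS

For a linear chain with white-noise leaks and exactly lognormal activities, the information rate decays with exponent $2/3$, against $1/2$ for the Gaussian chain. The change occurs at a depth of order $\theta^2$, and no admissible modulation of the input avoids it. We expect that the logarithm in (26) can be removed, but we have not proved this.

## Appendix A: Distribution of delays, and proof of Lemma 1

We use a generating function identity that goes back to Rains. It was developed for exit points in Ref. [14] and for this model in Ref. [15].

Fix $t>0$. Let $Z_{a,b}$ be the output $f_n(t)$ when the log-input is $B_0(s)+as$ for $s<0$ and $B_0(s)+bs$ for $s>0$. It depends on negative times only through $V_1(0),\dots,V_n(0)$, which are independent Gamma$(\theta+a)$ variables.

Their joint density relative to independent Gamma$(\theta+b)$ variables is $f_n(0)^{b-a}[\Gamma(\theta+b)/\Gamma(\theta+a)]^n$. Under the latter law, $x_n|_0^t$ is Gaussian with mean $bt$ and variance $t$. Hence

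$$\mathbb EZ_{a,b}^{\,a-b}=e^{\Psi(a)-\Psi(b)},\qquad\Psi(a)=\tfrac12ta^2-n\ln\Gamma(\theta+a).\tag{A1}$$

Note that $\Psi''=t-D_n$.

Let $q=\mu_t(\Delta<t)$ for the input with constant drift $a$. The contribution of $s<0$ to $Z_{a,b}$ depends only on $a$ and decreases with it. The contribution of $s>0$ depends only on $b$ and increases with it. Therefore

$$q\le\frac{Z_{a+2h,a+h}}{Z_{a,a+h}},\qquad1-q\le\frac{Z_{a-h,a-2h}}{Z_{a-h,a}}.$$

The Cauchy–Schwarz inequality and (A1) bound the moments of order $h/2$ through second differences of $\Psi$:

$$\mathbb Eq^{h/2}\le e^{h^2[t-D_n(a+2h)]/2},\qquad\mathbb E(1-q)^{h/2}\le e^{h^2[D_n(a-2h)-t]/2}.$$

Take $t=D_n(a)-v$ in the first inequality. If this number is not positive, the lower tail is empty. Take $t=D_n(a)+v$ in the second. Both right sides are then at most $e^{-h^2v/4}$.

Markov's inequality at the level $e^{-hv/4}$ bounds $\mathbb Eq$ in the first case, and $\mathbb E(1-q)$ in the second, by $e^{-hv/4}+e^{-h^2v/8}$. The averaged law of the delay does not depend on the output time, so (11) follows. ∎

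## Appendix B: Two coupled inputs, and proof of Lemma 3

Let $X_0^-$ and $G_0$ be independent Brownian motions with drifts $a^-$ and $a^+$. Put $X_0^+=\mathcal T(G_0,X_0^-)$, which is Brownian with drift $a^+$. Define recursively

$$X_j^\pm=\mathcal T(X_{j-1}^\pm,N_j),\qquad N_j'=X_{j-1}^-+N_j-X_j^-,\qquad G_j=\mathcal T(G_{j-1},N_j').$$

Suppose that $X_{j-1}^-$ and $G_{j-1}$ are independent Brownian motions. By the Burke property, so are $X_j^-$, $N_j'$ and $G_{j-1}$. A second application shows that $X_j^-$ and $G_j$ are independent Brownian motions with drifts $a^-$ and $a^+$.

We claim that

$$X_j^+=\mathcal T(G_j,X_j^-).\tag{B1}$$

Assume this for $j-1$, and put $\Phi=e^{X_j^--N_j}$. Then

$$\dot\Phi=e^{X_{j-1}^--N_j},\qquad e^{N_j'}=e^{X_{j-1}^-}/\Phi,\qquad e^{N_j'-X_j^-}=\dot\Phi/\Phi^2 .$$

After exchanging the order of integration, the exponentials of both sides of (B1) equal

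$$e^{N_j(t)}\int_{-\infty}^te^{G_{j-1}(s)-X_{j-1}^-(s)}\,[\Phi(t)-\Phi(s)]\,ds .$$

This proves (B1).

The increments of $(X_m^-,X_m^+)$ before $t$ are therefore functions of those of $(X_m^-,G_m)$ before $t$, which gives (i). The increments of $(X_m^-,X_m^+)$ after $t$ are functions of $e^{G_m(t)-X_m^+(t)}$ and of the increments of $(X_m^-,G_m)$ after $t$. By the Burke property, these are jointly independent of the increments of $X_m^+$ before $t$. This gives (ii). ∎

## Appendix C: Counting gates, and proof of Lemma 4

If $d^->\delta$ or $d^+<-\delta$, one of the conditions (20) at $r=u$ has probability at most $e^{-c\delta^2u}$. Then there is typically no gate. We may thus assume $|d^\pm|\le C\delta$.

*Persistence.* Let $\Sigma_r$ be a random walk from $0$ whose steps are Gaussian with variance $2$ and mean $d$, where $|d|\le C\delta$. Let $p_0(r)$ and $p(r)$ be the probabilities that its first $r$ values stay below $0$ and below $\ln8$, respectively. The Sparre Andersen formula [21] states that

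$$\sum_{r\ge0}p_0(r)y^r=\exp\sum_{r\ge1}\frac{y^r}r\,\mathbb P(\Sigma_r\le0),\qquad0<y<1 .$$

We have $\mathbb P(\Sigma_r\le0)\le\frac12+|d|\sqrt r$. Taking $y=1-1/r$ for $r\ge2$ and using that $p_0$ decreases, we get $p_0(r)\le Cr^{-1/2}$ for $1\le r\le\delta^{-2}$. Also $p_0(r+1)\ge\mathbb P(\Sigma_1\le-\ln8)\,p(r)$. By monotonicity,

$$p(r)\le C(r^{-1/2}+\delta)\qquad(r\ge1).\tag{C1}$$

*A moment criterion.* Put $n=\lceil\lambda^{3/2}\rceil$. Since $\binom\nu n\ge(\nu/n)^n$ for $\nu\ge n$, any count $\nu$ and any $\beta\ge1$ satisfy

$$\mathbb E\binom\nu n\le u\beta^n\quad\Longrightarrow\quad\mathbb P(\nu\ge en\beta)\le ue^{-n}.\tag{C2}$$

*The first condition in (20).* Label the integers of the set $1,\dots,u$. Call $i$ a *mark* if $U^+(j)\le U^+(i)+\ln8$ for all $1\le j\le i$. Every gate is a mark.

If $i_1<\dots<i_n$ are marks, then on each gap the walk $U^+$, read backward from the right endpoint, rises by at most $\ln8$. These events are independent. By (C1), the number $\nu$ of marks among $r$ consecutive integers satisfies

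$$\mathbb E\binom\nu n\le u\Big(\sum_{j=1}^rp(j)\Big)^{n-1}\le u\,\big(C\lambda^{3/2}\sqrt r\big)^n .$$

Here we used $\delta\sqrt u\le C\lambda^{3/2}$. By (C2), it is typical that for every $r$, each subinterval of $r$ integers contains at most $C_1\lambda^3\sqrt r$ marks.

Call a mark $i$ *regular* if this bound holds for all subintervals of $\{1,\dots,i\}$. Typically every mark is regular. The regular marks obey the bound on every subinterval with certainty, as one sees by considering the last regular mark in it. Moreover, the event that $i$ is a regular mark belongs to the $\sigma$-field $\mathcal F_i$ generated by the increments of $(U^-,U^+)$ before $i$.

*The second condition in (20).* Let $\varrho_i$ be the largest integer $r\le u$ such that $U^-(i+j)\le U^-(i)+\ln8$ for all integers $0\le j\le r$. By property (i), $\varrho_i$ is independent of $\mathcal F_i$. By (C1),

$$\mathbb E\sqrt{\varrho_i}\le\sum_{r=1}^ur^{-1/2}p(r)\le C(\ln u+\delta\sqrt u)\le C\lambda^{3/2}.$$

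Hence

$$\mathbb E\big[\#\{\text{regular marks in }(i,i+\varrho_i]\}\ \big|\ \mathcal F_i\big]\le C\lambda^{9/2}.\tag{C3}$$

Now let $\nu$ count the gates that are regular marks. For any such gates $i_1<\dots<i_n$, each $i_{j+1}$ is a regular mark in $(i_j,i_j+\varrho_{i_j}]$. This event belongs to $\mathcal F_{i_{j+1}}$. Sum successively over $i_n,i_{n-1},\dots,i_2$, applying (C3) each time. We obtain

$$\mathbb E\binom\nu n\le u\,(C\lambda^{9/2})^{n}.$$

By (C2), typically $\nu\le C\lambda^6$. ∎
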